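# ON THE GENERIC FAILURE OF SUPERLINEAR CONVERGENCE OF PATH-FOLLOWING METHODS IN CONIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for most proper cones in $\mathbb R^n$, $n\ge3$, in the sense of Baire category, no primal-dual path-following method converges superlinearly outside a null set of instances. Here a path-following method moves along polynomial arcs of bounded degree inside a neighborhood of fixed width of the central path, and the self-concordant barrier is arbitrary. In fixed dimension and for large width $W$, the expected number of steps needed to reach accuracy $\varepsilon\to0$ with a random objective has order $\log(1/\varepsilon)/(W\log W)$ on the worst cones. The upper bound asserts the existence of a short path. It follows from a version of Larman's theorem that holds uniformly at every scale.

**Keywords:** Convex optimization, interior-point methods, superlinear convergence, strict complementarity, generic properties

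**AMS Subject Classification:** 90C25, 90C51, 52A20, 54E52

## 1 Introduction

Strict complementarity gives superlinear convergence of predictor-corrector methods in linear and semidefinite programming [23, 14]. Motivated by such results, Pataki and Tunçel [20] deduced from a theorem of Larman [12] that strict complementarity and nondegeneracy are generic for every proper cone, semi-algebraic or not (see also [4, 8]). Superlinear convergence has since been proved in other settings under additional hypotheses, for instance by Nesterov and Tunçel [19] and by Mohammad-Nezhad, Sampourmahani and Terlaky [15]. Is superlinear convergence itself generic for every cone?

We show that for most cones its *failure* is generic. We consider methods whose whole trajectory consists of polynomial arcs of bounded degree inside a neighborhood of the central path. The width $W$ of a neighborhood is defined in Section 2 without reference to a barrier. Our results are as follows.

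- For a residual set of cones in $\mathbb R^n$, $n\ge3$, and almost every gap free instance, no primal-dual method of this kind with fixed width converges superlinearly (Theorem 4.5). An explicit example exists in $\mathbb R^3$ (Theorem 4.2).
- For every cone, a random objective and $W\ge64m^2$, where $m$ is the dimension of the feasible set, there is a path with $O\big(1+m^2\log(1/\varepsilon)/(W\log W)\big)$ expected segments (Theorem 4.1). The lower bounds match this in $W$ and $\varepsilon$.
- Let the width grow as $W(t)$, where $t=\log(1/\mathrm{gap})$. Finitely many steps suffice near the optimum, generically and on every cone, if and only if $\int^\infty dt/(W\log W)<\infty$ (Theorem 4.3).
- On a bounded feasible set with $C^{1,1}$ boundary, the predictor-corrector method with the entropic barrier and exact centering is superlinear for almost every objective. No Hölder class $C^{1,\gamma}$ with $\gamma<1$ suffices, for any barrier (Theorem 4.4).

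Counting segments in a neighborhood of the central path follows Allamigeon, Benchimol, Gaubert and Joswig [1]. Allamigeon, Gaubert and Vandame [3] extended this to all self-concordant barriers, and our definition of width is the conic form of the comparison with the maximal central path in [2]. These papers concern worst-case linear programs, where the final convergence is fast. The obstruction to superlinear convergence found by Monteiro and Wright [16] requires strict complementarity to fail. The oscillating central paths in [10, 5] are built for a particular objective and penalty function. We know of no earlier obstruction that holds for almost every instance and every barrier.

## 2 Notation, Definitions and Basic Results

Let $K\subset\mathbb R^n$ be a *proper* (closed, convex, pointed, solid) cone with dual $K^*$, and let $L$ be a subspace of dimension $m$, $1\le m\le n-1$. An *instance* $(L,b,c)$ is the pair of problems

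$$(P)\quad \inf\{\langle c,x\rangle: x\in X:=(L+b)\cap K\},\qquad (D)\quad \inf\{\langle s,b\rangle: s\in (L^\perp+c)\cap K^*\}.$$

It is *gap free* if there are feasible $x,s$ with $\langle x,s\rangle=0$, and *regular* if both problems are strictly feasible. A regular instance is gap free and has compact level sets.

"Almost every" refers to the product $\mathbb P$ of the invariant probability measure on $m$-dimensional subspaces and Gaussian measures for $b$ and $c$. Almost every gap free instance is regular, because the convex sets $L+K$ and $L^\perp+K^*$ have null boundaries.

We write $\mathrm{gap}(x)$ for $\langle c,x\rangle$ minus the optimal value, $x^*$ for an optimal solution, and $y\preceq x$ for $x-y\in K$.

**Definition 2.1** *A point $x\in X$ is $W$-central if $y\preceq Wx$ for every $y\in X$ with $\mathrm{gap}(y)\le\mathrm{gap}(x)$.*

Let $F$ be a $\nu$-self-concordant barrier for $X$, with local norm $\|\cdot\|_x$. We use the following facts [17, Chapter 5].

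- **(B1)** $x+h\in X$ whenever $h\in L$ and $\|h\|_x\le1$.
- **(B2)** $\langle F'(x),y-x\rangle\le\nu$ for $y\in X$.
- **(B3)** With $r=\|y-x\|_x$, we have $\langle F'(y)-F'(x),y-x\rangle\ge r^2/(1+r)$ and $F(y)-F(x)-\langle F'(x),y-x\rangle\ge r-\log(1+r)$.
- **(B4)** If $F$ is a barrier for $K$, then $\|y\|_x\le-\langle F'(x),y\rangle$ for $y\in K$.

The narrow, wide and functional-proximity [18] neighborhoods of every barrier have finite width.

**Proposition 2.1** *Let $x$ be strictly feasible, $\mu>0$ and $0<\zeta<1$. Then $x$ is $W$-central in each of the following cases.*

1. *The Newton decrement of $F+\langle c,\cdot\rangle/\mu$ at $x$ is at most $\zeta$, and $W=2(\nu+1)/(1-\zeta)$.*
2. *$F$ is a barrier for $K$, some dual feasible $s$ satisfies $\langle s,x\rangle=\nu\mu$ and $s+\zeta\mu F'(x)\in K^*$, and $W=\nu/\zeta$.*
3. *$x$ minimizes $F+\langle c,\cdot\rangle/\mu$ on $X$ to within $\Omega$, and $W=2e^{\nu+1+\Omega}$.*

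**Proof.** Let $y\in X$, $y\neq x$, with $\langle c,y-x\rangle\le0$.

1. Put $r=\|y-x\|_x$, $f(t)=F(x+t(y-x)/r)$ and $t_0=(1+\zeta)/(1-\zeta)$. Then $f'(0)\ge-\zeta$. If $r>t_0$, then $f'(t_0)\ge(1-\zeta)/2$ by (B3), and $f'(t_0)(r-t_0)\le\nu$ by (B2). So $1+r\le W$ in all cases, and (B1) gives $y\preceq(1+r)x$.

2. By (B4), $\zeta\mu\|y\|_x\le\langle s,y\rangle\le\langle s,x\rangle=\nu\mu$. Apply (B1) to $K$.

3. Let $a$ be maximal with $x-a(y-x)\in X$; the claim is clear if $a=\infty$. For $f(t)=F(x+t(y-x))$, (B1) gives $f''(t)\ge(t+a)^{-2}$ and (B2) gives $f'(1/2)\le2\nu$. Hence $f'(t)\le2\nu+2-1/(t+a)$ on $[0,1/2]$, and
$$-\Omega\le f(1/2)-f(0)\le\nu+1-\log(1+1/(2a)).$$
Thus $y\preceq(1+1/a)x\preceq Wx$. □

**Definition 2.2** *The degree of a continuous curve made of finitely many polynomial arcs is the sum of their degrees. Let $N(W,g,\varepsilon)$ be the least degree of such a curve that consists of $W$-central points and joins a point of gap at least $g$ to a point of gap at most $\varepsilon$ ($+\infty$ if there is none).*

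*A method is path-following for (P) on an instance if, for some $W$ and $d$, its consecutive iterates are joined by polynomial arcs of degree at most $d$ consisting of $W$-central points. A primal-dual path-following method has this property for both (P) and (D).*

The arcs may be computed in any way, and $W$, $d$ and the barrier may depend on the instance. We assume that the starting point is not optimal, and call its gap $g$. If the iterates satisfy $\mathrm{gap}(x_k)\le e^{-Bk}$ for large $k$, then $N(W,g,\varepsilon)\le d\lceil\log(1/\varepsilon)/B\rceil$ for small $\varepsilon$. Therefore

$$\limsup_{\varepsilon\to0}\frac{N(W,g,\varepsilon)}{\log(1/\varepsilon)}\ge a>0\quad\Longrightarrow\quad\limsup_{k\to\infty}\ \mathrm{gap}(x_k)^{1/k}\ge e^{-d/a}. \tag{1}$$

The conclusion excludes both Q- and R-superlinear convergence.

**Definition 2.3** *A $W$-zigzag of length $k$ in $(\varepsilon,g)$ consists of a linear functional $u$ and numbers $g>g_0>\dots>g_k>\varepsilon$ such that $(-1)^iu(x)>0$ for every $W$-central $x$ of gap $g_i$.*

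**Proposition 2.2** *If such a zigzag exists, then $N(W,g,\varepsilon)\ge k$.*

**Proof.** An admissible curve first reaches the levels $g_0,\dots,g_k$ in this order, and $u$ alternates in sign at these times. After each of the first $k$ of them, take the next zero of $u$ on the curve. These zeros are distinct, and each lies on an arc where $u$ does not vanish identically. Such an arc of degree $d$ carries at most $d$ zeros. □

Let $\mathcal K_n$ be the space of proper cones, metrized by the Hausdorff distance between their intersections with the unit ball. It is open in the compact space of closed convex cones, so it is a Baire space. The map $K\mapsto K^*$ is a homeomorphism of $\mathcal K_n$ [21, Chapter 11].

**Proposition 2.3** *A $W$-zigzag of a regular instance remains a $W$-zigzag under all sufficiently small perturbations of $(K,L,b,c)$.*

**Proof.** Consider a sequence of cones and instances converging to the given ones. They are eventually regular. By primal strict feasibility, every point of $X$ is a limit of feasible points of the perturbed problems. By dual strict feasibility, feasible points with bounded objective values are uniformly bounded. Hence the optimal values converge.

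Suppose the claim fails. Along a subsequence and for a fixed $i$, the perturbed problems have $W$-central points $x_l\to x$ of gap $g_i$ with $(-1)^iu(x_l)\le0$. Then $x\in X$ has gap $g_i$. Approximating any $y\in X$ with $\mathrm{gap}(y)<g_i$ gives $y\preceq Wx$. Since $g_i>0$, this extends by continuity to $\mathrm{gap}(y)=g_i$. So $x$ is $W$-central and $(-1)^iu(x)\le0$, a contradiction. □

## 3 Contact Sets and Larman's Theorem at Every Scale

Larman's theorem says that the relative boundaries of the faces of a convex body have zero surface measure. Through polarity it describes the optimal solution for almost every objective. We need to control level sets of positive gap, with a bound that does not depend on the gap.

Fix $K,L,b$ and a strictly feasible point $x^0$. Only the projection of $c$ onto $L$ matters for (P), so we take $c\in L$. Put
$$Q:=\{c\in L:\ \langle c,x^0-x\rangle\le1\ \text{ for all }x\in X\}.$$
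This is a convex body in $L$ containing $0$. Every objective with finite optimal value is a positive multiple of a point of $Q$. Write $x_t:=(1-t)x^*+tx^0$.

**Theorem 3.1** *Let $0<\theta\le1/2$ and $W\ge8$. There is a Borel set $G\subset Q$ with*
$$\mathrm{vol}(G)\ge(1-8m^2/W)\,\mathrm{vol}(Q)$$
*such that, for $c\in G$, the optimal solution is unique and $x_t$ is $W$-central for all $t\in[8\theta/W,\theta]$.*

The proof uses the contact set argument of Aleksandrov, Bakelman and Pucci, in the sliding form of [22]. Replacing paraboloids by another convex potential goes back to [7]. Our potential is a barrier evaluated on a contracted copy of $X$.

**Proof.** Put $\kappa=8/W$. We may assume $\kappa m<1$. Every $m$-dimensional closed convex set without lines has an $m$-self-concordant barrier [13]; let $F$ be one for $X$. Define
$$\Psi(y):=\frac{\kappa\theta}{1-\theta}\,F\big((1-\theta)y+\theta x^0\big).$$
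This function is smooth near $X$ in $L+b$, with positive definite Hessian. Applying (B2) to the points $(1-\theta)y+\theta x^0$ and $(1-\theta)y+\theta x$ gives
$$\langle\Psi'(y),x-x^0\rangle\le\kappa m\quad(x,y\in X),\qquad\text{that is,}\quad-\Psi'(y)\in\kappa mQ. \tag{2}$$
In particular $\Psi\le\Psi(x^0)+\kappa m$ on $X$.

Let $G$ be the set of $c\in Q$ for which some $y\in X$ satisfies
$$\langle c,x-y\rangle\ge\Psi(x)-\Psi(y)-\langle\Psi'(y),x-y\rangle\quad\text{for all }x\in X. \tag{3}$$
Such a point $y=y(c)$ is the unique optimal solution. Put $T(c):=c+\Psi'(y(c))$.

*The image of $T$ is large.* Let $q\in(1-\kappa m)\,\mathrm{int}\,Q$. Then $\langle q,\cdot\rangle$ is coercive on $X$, so $\langle q,\cdot\rangle-\Psi$ attains its minimum on $X$ at some $y$. The vector $c=q-\Psi'(y)$ lies in $Q$ by (2), and it satisfies (3). Thus
$$T(G)\supset(1-\kappa m)\,\mathrm{int}\,Q. \tag{4}$$

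*The map $T$ does not increase volume.* The sets $G_R=\{c\in G:\|y(c)\|\le R\}$ are compact. Adding two copies of (3) gives, for $c,\tilde c\in G_R$ with solutions $y,\tilde y$,
$$\langle c-\tilde c,\tilde y-y\rangle\ge\langle\Psi'(\tilde y)-\Psi'(y),\tilde y-y\rangle. \tag{5}$$
Since $\Psi$ is strongly convex on bounded convex subsets of $X$, both $y(\cdot)$ and $T$ are Lipschitz on $G_R$.

By Rademacher's theorem, almost every $c\in G_R$ is a density point at which a Lipschitz extension of $y(\cdot)$ has a derivative, say $-H$. With $B=\Psi''(y(c))$, inequality (5) yields $\langle e,He\rangle\ge\langle BHe,He\rangle\ge0$ for all $e\in L$. The derivative of $T$ at $c$ is $I-BH$, and
$$\|(I-BH)e\|^2_{B^{-1}}=\|e\|^2_{B^{-1}}-2\langle e,He\rangle+\langle BHe,He\rangle\le\|e\|^2_{B^{-1}}.$$
Hence $|\det(I-BH)|\le1$. The area formula [9] gives $\mathrm{vol}\,T(G_R)\le\mathrm{vol}\,G_R$. Letting $R\to\infty$ and using (4),
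$$\mathrm{vol}(G)\ge(1-\kappa m)^m\,\mathrm{vol}(Q)\ge(1-\kappa m^2)\,\mathrm{vol}(Q).$$

*Centrality.* Let $c\in G$, $t\in[\kappa\theta,\theta]$ and $a=t/(\kappa\theta)\ge1$. Let $x\in X$ have $\mathrm{gap}(x)\le\mathrm{gap}(x_t)$, so that $\mathrm{gap}(x)\le t$. By (3) and (B3), the number $r=(1-\theta)\|x-x^*\|_{x_\theta}$ satisfies $r-\log(1+r)\le a$. Thus $r\le3a$ and $\|x-x^*\|_{x_\theta}\le6a$. By (B1), $x-x^*\preceq6a\,x_\theta$. Finally $x^*\preceq2x_t$ and $(t/\theta)x_\theta\preceq x_t$, so
$$x\preceq(2+6/\kappa)x_t\preceq Wx_t.\qquad\square$$

**Remark 3.1** Generic strict complementarity is the limiting case $\theta\to0$. For almost every $c$, the theorem gives a $W$ such that $x_\theta$ is $W$-central for arbitrarily small $\theta$. Take $\ell\in\mathrm{ri}\,(K^*\cap(x^*)^\perp)$. Shrinking any $x\in X$ towards $x^*$ and using centrality gives
$$\mathrm{gap}(x^0)\langle\ell,x\rangle\le W\langle\ell,x^0\rangle\,\mathrm{gap}(x).$$
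So $x^*$ is optimal for $c-\delta\ell$ when $\delta>0$ is small. Adding $\delta\ell$ to a dual solution of that problem gives a dual solution for $c$ in $\mathrm{ri}\,(K^*\cap(x^*)^\perp)$.

## 4 Main Results

We start with the upper bound, which holds for every cone.

**Theorem 4.1** *Let $c$ be uniformly distributed in $Q$, let $W\ge64m^2$ and $0<\varepsilon<1/2$. There is a polygonal curve of $W$-central points from gap $\mathrm{gap}(x^0)/2$ to gap at most $\varepsilon\,\mathrm{gap}(x^0)$ whose expected number of segments is at most*
$$2+\frac{64\,m^2\log(1/\varepsilon)}{W\log W}.$$

**Proof.** We may assume $0\ne c\in\mathrm{int}\,Q$. We make two observations.

First, let $x,x'$ be $V$-central, with $\mathrm{gap}(x')\le\mathrm{gap}(x)\le\rho\,\mathrm{gap}(x')$ and $\rho\geq1$. Then the segment $[x,x']$ is $\rho V$-central. Indeed, if $\mathrm{gap}(y)\le\mathrm{gap}(x)$, then $y\preceq Vx$ and $y/\rho\preceq x^*+(y-x^*)/\rho\preceq Vx'$.

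Second, for $0<g\le\mathrm{gap}(x^0)/2$ there is a $2(m+1)$-central point of gap $g$. Let $z$ be the centroid of the convex body $\{y\in X:\mathrm{gap}(y)\le g\}$. With each of its points $y$, this body contains $z+(z-y)/m$, so $y\preceq(m+1)z$. Take the midpoint of $z$ and the point of $[x^*,x^0]$ with gap $2g-\mathrm{gap}(z)$.

Now put $\rho=W/(8m)\ge\sqrt W$ and $\theta_k=\rho^{-k}/2$. Call $k$ *good* if $c$ lies in the set $G$ of Theorem 3.1 for $\theta=\theta_k$, and *bad* otherwise. For good $k$, follow $[x^*,x^0]$ from $x_{\theta_k}$ to $x_{\theta_{k+1}}$. For bad $k$, use a segment between $2(m+1)$-central points with the same two gaps. Connect a good piece to an adjacent bad piece by a segment of constant gap.

By the first observation, all these segments are $W$-central. Consecutive good pieces merge, so there are at most $1+4\,\#\{\text{bad }k\}$ segments. We need at most $1+2\log(1/\varepsilon)/\log W$ indices, and each is bad with probability at most $8m^2/W$. □

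Next we construct the cones for the lower bounds. Their cross-sections have edges in a dense set of directions. Whenever the objective is nearly constant on an edge, the level sets are lopsided and central points are pulled towards that edge. This happens on both sides of the optimum, at a positive proportion of all scales.

Let $\lambda_1>\lambda_2>\dots>0$ satisfy $\sum_j2^{j-1}\lambda_j\le1/2$. Give each dyadic rational $q\in(0,1)$ with reduced denominator $2^j$ the *mass* $\lambda(q)=\lambda_j$. Every open dyadic interval of length $2^{-k}$ has mass
$$S_k:=\sum_{l>k}2^{l-k-1}\lambda_l.$$
For $t\in[0,1]$ define
$$\varphi(t):=\sum_q\lambda(q)\min\{t(1-q),\,q(1-t)\},\qquad\ell_t(\alpha,\beta,\tau):=(1-t)\alpha+t\beta-\varphi(t)\tau,$$
and let
$$C:=\{(\alpha,\beta,\tau):\ \tau\ge0,\ \ \ell_t(\alpha,\beta,\tau)\ge0\text{ for all }t\in[0,1]\}.$$
The function $\varphi$ is strictly concave, and its slope drops by $\lambda(q)$ at $q$. Since $0\le\varphi(t)\le\frac12\min\{t,1-t\}$,
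$$\{(\alpha,\beta,\tau)\in\mathbb R^3_+:\ \alpha+\beta\ge\tau/2\}\subset C\subset\mathbb R^3_+. \tag{6}$$
So $C$ is proper. For $A>2$, let $C_A$ be the cone with $\lambda_j=\frac12(A-2)A^{-j}$. In this case $S_k=\lambda_k/(A-2)$.

A *support point* is a point $(\alpha,\beta,1)\in C$ at which some $\ell_t$ with $0<t<1$ vanishes. Support points correspond to supporting lines of $\varphi$, with slope $\beta-\alpha$, and they satisfy $\alpha,\beta\in[0,1]$.

Fix a non-dyadic $p\in(0,1)$ and put $u:=\beta-\alpha-\varphi'(p)\tau$. Then
$$\ell_t=\ell_p+(t-p)u+D(t)\tau,\qquad D(t):=\varphi(p)+\varphi'(p)(t-p)-\varphi(t). \tag{7}$$
Here $D(t)\geq0$, and $D(t)$ is at most $|t-p|$ times the mass strictly between $p$ and $t$. If $x\in C$ and $\ell_p(x)=0$, then $t\mapsto\ell_t(x)$ is minimized at $p$, so $u(x)=0$. Hence $C\cap\ker\ell_p$ is the ray through a single support point.

**Definition 4.1** *A regular instance over $K$ is modelled on $(C,p)$ if there are a linear map $\pi$ with $\pi(K)\subset C$ and numbers $\sigma,\bar\tau>0$ with the following properties. We write $\tau,\ell_t,u$ also for their compositions with $\pi$.*

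1. *The optimal solution $x^*$ is unique, and $\tau^*:=\tau(x^*)>0$.*
2. *$\mathrm{gap}\ge\sigma\ell_p$ on $X$.*
3. *For each support point $w$, some $y\in X$ satisfies $\pi(y)=\tau(y)w$, $\tau(y)\le\bar\tau$ and $\mathrm{gap}(y)=\sigma\ell_p(y)$.*

A *run* is a maximal string of equal digits in the binary expansion of $p$.

**Lemma 4.1** *For an instance modelled on $(C,p)$ there is a $j_0$ with the following property. Let $W\ge2$, and let the integers $j\ge j_0$, $i\ge0$ and $r$ satisfy*
$$S_{j+i}<\lambda_j/(4W),\qquad2^{r-i}\ge2W+1. \tag{8}$$
*Suppose that digits $j+1,\dots,j+r$ of $p$ form a run. Then there is a number $g_j$ with*
$$\frac13\le\frac{g_j}{\sigma\tau^*2^{-j-r}\lambda_j}\le2 \tag{9}$$
*such that all $W$-central points of gap $g_j$ have $u>0$ for a run of zeros, and $u<0$ for a run of ones.*

**Proof.** The symmetry $p\leftrightarrow1-p$, $\alpha\leftrightarrow\beta$ reverses the sign of $u$, so consider a run of zeros. Let $q$ be the truncation of $p$ to $j$ digits. Digits $j$ and $j+r+1$ are ones. Hence $\lambda(q)=\lambda_j$, and $\delta:=p-q$ lies in $(2^{-j-r-1},2^{-j-r})$. By (8), the mass $M$ of $[q,p)$ satisfies $\lambda_j\le M\le\frac54\lambda_j$.

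Let $w$ be the support point given by the left derivative of $\varphi$ at $q$. Then $u(w)=M$ and $\ell_q(w)=0$. By (7),
$$\delta\lambda_j\le\ell_p(w)=\delta M-D(q)\le\delta M.$$
Take the corresponding $y$ from Definition 4.1, and let $g_j=\mathrm{gap}(y)$. Then $g_j\le\sigma\bar\tau2^{-j}$. The level sets shrink to $x^*$, so we can choose $j_0$, depending only on the instance, such that $\tau^*/\sqrt2\le\tau\le\sqrt2\,\tau^*$ at all feasible points of gap at most $g_j$. This proves (9).

Let $t=q+2^{-j-i}\le1$ and $\Delta=t-p$. Then $\Delta\ge2W\delta$ by (8), and $D(t)\le\Delta S_{j+i}$. Let $x$ be $W$-central of gap $g_j$. Since $\ell_t\ge0$ on $K$,
$$W\ell_t(x)\ge\ell_t(y)\ge\Delta M\tau(y).$$
Also $\ell_p(x)\le\ell_p(y)\le\delta M\tau(y)$ and $\tau(x)\le2\tau(y)$. Substituting into (7),
$$u(x)\ge M\tau(y)\left(\frac1W-\frac\delta\Delta-\frac{2S_{j+i}}M\right)>0.\qquad\square$$

For uniformly distributed $p$, the lengths of the runs are independent, and each equals $r$ with probability $2^{-r}$. Fix $r$ and group the runs into consecutive blocks of $2^{r+1}$ runs. A block has $2^{r+2}$ digits on average. Call it *mixed* if it contains a run of exactly $r$ zeros and a run of exactly $r$ ones. This has probability at least $(1-1/e)^2>0.39$.

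By the strong law of large numbers, there is a set $\mathcal N\subset(0,1)$ of non-dyadic numbers, of full measure, with the following property. For $p\in\mathcal N$ and every $r$, the first $J$ digits of $p$ contain at least $0.39\,J/2^{r+2}$ mixed blocks when $J$ is large.

**Proposition 4.1** *Let an instance be modelled on $(C_A,p)$ with $p\in\mathcal N$, and let $W\ge2$ and $g>0$. For all small $\varepsilon$ there is a $W$-zigzag in $(\varepsilon,g)$ of length greater than $a\log(1/\varepsilon)$, where $a>0$ depends only on $A$ and $W$. If $A=8W$, we may take*
$$a=a_W:=\frac1{300\,W\log W}.$$

**Proof.** Take the least $i\geq0$ with $A^i(A-2)>4W$, and the least $r$ with $2^{r-i}\ge2W+1$. Then (8) holds for all $j$, and $r\ge3$.

Apply Lemma 4.1 to all sufficiently late runs of length $r$. Their positions differ by at least $r$, so by (9) their levels $g_j$ decrease strictly. These levels lie in $(\varepsilon,g)$ for all large $j\le\log(1/\varepsilon)/\log(2A)-O(1)$. Each mixed block gives a change of sign. Passing to an alternating subsequence, and replacing $u$ by $-u$ if necessary, proves the claim with
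$$a=\frac1{3\cdot2^{r+2}\log(2A)}.$$
If $A=8W$, then $i=0$, $2^r\le5W$ and $\log(2A)\le5\log W$. □

**Theorem 4.2** *Let $A>2$, $K=C_A$ and $L=\{\tau=0\}$. For almost every gap free $(b,c)$, the optimal pair is strictly complementary and nondegenerate, and*
$$\liminf_{\varepsilon\to0}\frac{N(W,g,\varepsilon)}{\log(1/\varepsilon)}>0\qquad\text{for all }W\ge2,\ g>0.$$
*If $A=8W$, the lower limit is at least $1/(300\,W\log W)$.*

**Proof.** Almost every gap free instance has $b_3>0$ and $(c_1,c_2)=\sigma(1-p,p)$, with $\sigma>0$ and $p\in\mathcal N$. Such an instance is regular and has $\mathrm{gap}=\sigma\ell_p$. So it is modelled on $(C_A,p)$ with $\pi$ the identity, and Propositions 4.1 and 2.2 apply.

The dual cone is generated by $\tau$ and the $\ell_t$, and $\ell_t(x^*)>0$ for $t\ne p$. Hence $x^*$ and the dual solution $\sigma\ell_p$ span conjugate faces, which is strict complementarity. These rays do not lie in $L$ and $L^\perp$ respectively, which is nondegeneracy as defined in [20]. □

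In particular, on $C_4$ and for these instances, the gap of every path-following method is bounded below by a geometric sequence. By Fatou's lemma, the cones $C_{8W}$ show that the factor $1/(W\log W)$ in Theorem 4.1 cannot be improved. The same factor decides how fast a neighborhood must widen for the obstruction to disappear.

**Theorem 4.3** *Let $W:\mathbb R\to[2,\infty)$ be nondecreasing, and call a nonoptimal point $x$ admissible if it is $W(\log(1/\mathrm{gap}(x)))$-central. Consider*
$$\int_0^\infty\frac{dt}{W(t)\log W(t)}.$$

1. *Suppose the integral converges. Then for all $K,L,b$ with a strictly feasible point $x^0$, and almost every $c$ with finite optimal value, $x_t$ is admissible for all small $t>0$.*
2. *Suppose it diverges. Then there are a proper cone and a plane $L$ in $\mathbb R^3$ such that, for almost every gap free $(b,c)$, no curve made of finitely many polynomial arcs reaches $x^*$ through admissible points.*

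**Proof.** 1. It suffices to treat $c\in RQ$ for each integer $R\geq1$. Define $W_k=W(t_k-\log R)$ and $t_{k+1}=t_k+\log(W_k/8)$, starting from some $t_0\ge1$ with $W_0\ge64$.

If $W_{k+1}\le W_k^2$, then the integral over $[t_k-\log R,\,t_{k+1}-\log R]$ is at least $1/(4W_{k+1})$. Each of the remaining terms $W_{k+1}$ exceeds the square of the previous one. Thus $\sum1/W_k<\infty$.

Apply Theorem 3.1 to $c/R$, with $\theta=e^{-t_k}$ and width $W_k$. By the Borel–Cantelli lemma, for almost every $c$ and all large $k$, the points $x_t$ with $e^{-t_{k+1}}\le t\le e^{-t_k}$ are $W_k$-central. Their gap is at most $Re^{-t_k}$, so they are admissible.

2. Define $C$ recursively by
$$\lambda_1=\tfrac14,\qquad t_j=\log(2^j/\lambda_j),\qquad W_j=W(3t_j),\qquad\lambda_{j+1}=\lambda_j/(16W_j).$$
Take $L=\{\tau=0\}$. As in Theorem 4.2, almost every gap free instance is modelled on $(C,p)$ with $p=c_2/(c_1+c_2)$. Since $S_j\le2\lambda_{j+1}$, condition (8) holds for width $W_j$ with $i=0$ and $r_j=\lceil\log_2(2W_j+1)\rceil$.

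We have $t_{j+1}-t_j\le6\log W_j$, so divergence of the integral gives $\sum1/W_j=\infty$. Discard the indices with $W_j>e^{t_j}$, which contribute a finite sum. For the remaining large $j$, (9) gives $\log(1/g_j)\le2t_j+O(1)\le3t_j$. So admissible points of gap $g_j$ are $W_j$-central.

Let $E_j$ be the event that digits $j+1,\dots,j+r_j$ of $p$ form a run of zeros. Its probability is $2^{-r_j-2}\ge1/(20W_j)$. For $j'>j$, the events $E_j$ and $E_{j'}$ are disjoint or independent unless $j'=j+r_j+1$. Hence every finite sum of their indicators has variance at most three times its mean. By Chebyshev's inequality, infinitely many $E_j$ occur almost surely. The same holds for runs of ones.

By Lemma 4.1, $u$ changes sign infinitely often along any curve that reaches $x^*$ through admissible points. This is impossible on finitely many polynomial arcs. □

Thus width $\log(1/\mathrm{gap})$ is not enough, but it becomes enough when multiplied by any positive power of $\log\log(1/\mathrm{gap})$.

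We next ask how much smoothness restores superlinear convergence at fixed width. Let $X$ be bounded. For the entropic barrier [6], the central point $x(\mu)$ is the mean of the density proportional to $e^{-\langle c,x\rangle/\mu}$ on $X$. The Hessian of the barrier at $x(\mu)$ is the inverse of the covariance of this density.

The *predictor-corrector method with exact centering* moves from $x(\mu)$ along the tangent
$$z(a)=x(\mu)-(1-a)\mu\,x'(\mu).$$
It decreases $a$ from $1$ for as long as $\|z(a)-x(a\mu)\|_{x(a\mu)}\le1/4$, and then returns to $x(a\mu)$. It terminates if $a$ reaches $0$.

**Theorem 4.4**

1. *Let $m\ge2$, and let $X$ be bounded and strictly feasible, with $C^{1,1}$ relative boundary. For almost every $c$, this method terminates or its gap converges Q-superlinearly.*
2. *For every $\gamma<1$ there is a bounded planar feasible set with $C^{1,\gamma}$ boundary on which, for a set of objectives of positive measure, no path-following method for (P) converges superlinearly.*

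**Proof.** 1. By Aleksandrov's theorem [9], the optimal value has a second-order expansion at almost every $c$. Normalize $\|c\|=1$. Use orthonormal coordinates $(\xi,h)$ centered at $x^*$, with $h=\mathrm{gap}$. Then
$$k(\eta):=\max_X\,(\langle\eta,\xi\rangle-h)=\tfrac12\langle H\eta,\eta\rangle+o(\|\eta\|^2).$$
The set $X$ contains a ball of some radius $\rho$ touching its boundary at $x^*$, so $H$ is positive definite.

Let $X_\mu$ be the image of $X$ under $(\xi,h)\mapsto(\xi/\sqrt\mu,h/\mu)$. Its lower boundary is the graph of the conjugate of $k(\sqrt\mu\,\eta)/\mu$. As $\mu\to0$, this conjugate converges pointwise to $\frac12\langle H^{-1}\xi,\xi\rangle$ [21, Theorems 7.17 and 11.34]. The image of the ball eventually contains any given point with $h>\|\xi\|^2/(2\rho)$. So the indicator of $X_\mu$ converges almost everywhere to that of the paraboloid $\{h\ge\frac12\langle H^{-1}\xi,\xi\rangle\}$. Moreover $h\ge0$ and $\|\xi\|\le h+O(1)$ on $X_\mu$, uniformly for small $\mu$.

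By dominated convergence, all moments of the density proportional to $e^{-h/a}$ on $X_\mu$ converge to those on the paraboloid. The convergence is uniform for $a\in[a_0,1]$, for any $a_0>0$. This covers the mean, its derivative in $a$, and the covariance, whose limit is positive definite.

On the paraboloid the mean is $(0,a(m+1)/2)$, which is linear in $a$. Therefore
$$\sup_{a_0\le a\le1}\|z(a)-x(a\mu)\|_{x(a\mu)}\to0,\qquad\mathrm{gap}(x(\mu))/\mu\to(m+1)/2.$$
So the reduction factor tends to $0$ with $\mu$. By continuity it is bounded away from $1$ on compact ranges of $\mu>0$, so $\mu$ does tend to $0$.

2. Let $X$ be the closed convex hull, in the plane $\tau=1$, of the support points of $C_A$ and the unit disc centered at $(1,1)$. Let $K$ be the cone over $X$. By (6), $K\subset C_A$. The instance with objective $\sigma(1-p,p,0)$, $p\in\mathcal N$, is modelled on $(C_A,p)$, so Propositions 4.1 and 2.2 and (1) apply.

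The boundary of $X$ consists of the arc of support points, two segments and a circular arc, joined with continuous normal. Support points with parameters $t<t'$ differ in $\beta-\alpha$ by at least the mass of $(t,t')$. This mass is at least a constant times $(t'-t)^{\log_2A}$. So the normal is Hölder with exponent $1/\log_2A$, which tends to $1$ as $A\downarrow2$. □

It remains to show that the obstruction is typical in every dimension. We first place small copies of $C_A$ along the faces of a polyhedral cone.

**Proposition 4.2** *Let $2\le m\le n-1$ and $A>2$. Let $K_0=\{x:a_i(x)\ge0\ \forall i\}$ be a proper polyhedral cone such that any $n$ of the functionals $a_i$ are independent. There are proper cones $K_l\to K_0$ with the following property for almost every $(L,b)$ and then almost every $c$. If the instance is regular for $K_0$, then for all large $l$ the instance over $K_l$ is modelled on $(C_A,p)$ for some $p\in\mathcal N$.*

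**Proof.** Let $e=\sum_ia_i$. For each set $I$ of $m$ indices, let $\alpha_I=a_{\min I}$, and let $\beta_I$ be the sum of the other $a_i$, $i\in I$. With $\eta=1/l$, put
$$K_l:=\{x\in K_0:\ (\alpha_I(x),\beta_I(x),\eta e(x))\in C_A\text{ for all }I\}.$$
By (6), a point of $K_0$ satisfies the constraint indexed by $I$ whenever
$$\textstyle\sum_{i\in I}a_i(x)\ge\eta\,e(x). \tag{10}$$
So each compact subset of $\mathrm{int}\,K_0$ eventually lies in $K_l$. Hence $K_l$ is proper for large $l$, $K_l\to K_0$, and an instance regular for $K_0$ is eventually regular for $K_l$.

For almost every $(L,b)$, any $m$ of the $a_i$ are affine coordinates on $L+b$, and no $m+1$ of them have a common zero there. For almost every $c$, the coefficients of the objective in each such coordinate system are nonzero and distinct.

Let such an instance be regular for $K_0$. It has an optimal vertex $v\ne0$ with an active set $I$ of size $m$. Relabel so that $I=\{1,\dots,m\}$ and $\alpha:=\alpha_I=a_1$. The objective on $L+b$ is a constant plus $\sum_{i\le m}\sigma_ia_i$, with all $\sigma_i>0$, and we may assume $\sigma_2<\sigma_i$ for $i\ge3$.

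Put $\beta=\beta_I$ and $\pi=(\alpha,\beta,\eta e)$. In the coordinates $\alpha,\beta,a_3,\dots,a_m$ on $L+b$, write
$$e=e_0+e_1\alpha+e_2\beta+\sum_{i=3}^m e_ia_i,\qquad e_0=e(v)>0.$$
Let $l$ be so large that $\eta(|e_1|+|e_2|)\le1/2$. By the intermediate value theorem, the equation
$$(\sigma_1,\sigma_2)=\sigma\,\big(1-p-\eta e_1\varphi(p),\ \ p-\eta e_2\varphi(p)\big)$$
has a solution with $0<p<1$ and $0<\sigma\le2(\sigma_1+\sigma_2)$. The right side is locally Lipschitz in $(\sigma,p)$, so it maps $\{p\notin\mathcal N\}$ to a null set. For fixed $(L,b)$ there are countably many choices of $l$, $I$ and labelling. After excluding a null set of $c$, we therefore always have $p\in\mathcal N$.

Up to a constant, the objective on $L+b$ now equals
$$\sigma\ell_p+\sum_{i=3}^m\rho_ia_i,\qquad\rho_i=\sigma_i-\sigma_2+\sigma\eta\varphi(p)e_i, \tag{11}$$
and $\rho_i>0$ for large $l$.

Given a support point $w=(\hat\alpha,\hat\beta,1)$, define $y\in L+b$ by
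$$a_3=\dots=a_m=0,\qquad(\alpha,\beta)=\tau(\hat\alpha,\hat\beta),\qquad\tau=\frac{\eta e_0}{1-\eta(e_1\hat\alpha+e_2\hat\beta)}.$$
Then $\pi(y)=\tau w$, and $y=v+O(\eta)$ uniformly in $w$. The $a_i$ with $i\in I$ are nonnegative at $y$, and for large $l$ the others are bounded below by a positive constant. So (10) holds for every index set other than $I$, and $y\in K_l$.

The expression (11) is nonnegative on $K_l$. Among feasible points it vanishes exactly at the point $y$ built from the support point in $\ker\ell_p$. Hence (11) is the gap, and all three conditions of Definition 4.1 hold. □

We now use the category method, in the tradition of Klee [11], to obtain our main theorem.

**Theorem 4.5** *Let $n\ge3$. There is a dense $G_\delta$ set of cones $K\in\mathcal K_n$ with the following properties.*

1. *For $2\le m\le n-1$, almost every gap free instance satisfies*
$$\limsup_{\varepsilon\to0}\frac{N(W,g,\varepsilon)}{\log(1/\varepsilon)}\ge\frac1{300\,W\log W}\qquad\text{for all }W\ge2,\ g>0.$$
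*The same holds for (D) when $1\le m\le n-2$.*
2. *For $1\le m\le n-1$ and almost every gap free instance, every primal-dual path-following method with width $W\ge2$ and arcs of degree at most $d$ satisfies*
$$\limsup_{k\to\infty}\ \langle x_k,s_k\rangle^{1/k}\ge W^{-300\,dW}>0.$$
*In particular, no such method converges superlinearly, whichever barrier it uses.*

**Proof.** Fix $m\in\{2,\dots,n-1\}$, a rational $W\ge2$ and an integer $j\geq1$. We define two sets of quadruples $(K,L,b,c)$.

Let $\mathcal R_j$ consist of those with feasible $x$ and $s$ of norm at most $j$ such that the balls of radius $1/j$ about them lie in $K$ and $K^*$. These sets are closed and increase with $j$. Their union is the set of regular quadruples.

Let $\mathcal Z_j$ consist of the regular quadruples that have, for some $\varepsilon<1/j$, a $W$-zigzag in $(\varepsilon,1/j)$ of length greater than $a_W\log(1/\varepsilon)$. This set is open by Proposition 2.3.

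The set $\mathcal R_j\setminus\mathcal Z_j$ is closed, so by Fatou's lemma
$$f(K):=\mathbb P\{(L,b,c):\ (K,L,b,c)\in\mathcal R_j\setminus\mathcal Z_j\}$$
is upper semicontinuous on $\mathcal K_n$.

Take $K_0$ and $K_l$ as in Proposition 4.2, with $A=8W$. An instance that belongs to $\mathcal R_j$ for infinitely many $K_l$ is regular for $K_0$, because $\mathcal R_j$ is closed. By Propositions 4.2 and 4.1 and Fubini's theorem, almost every such instance belongs to $\mathcal Z_j$ for all large $l$. Dominated convergence gives $f(K_l)\to0$.

The cones $K_0$ are dense in $\mathcal K_n$. So each open set $\{f<1/i\}$ is dense, and $\{f=0\}$ is a dense $G_\delta$. Intersect these sets over all $m$, $W$ and $j$, and intersect the result with its image under $K\mapsto K^*$.

For $K$ in this intersection, almost every regular instance lies in $\mathcal Z_j$ for all rational $W$ and all large $j$. Proposition 2.2 gives part 1 for rational $W$. It follows for all $W$, since $N$ is nonincreasing in $W$ and $a_W$ is continuous. The statement for (D) follows by passing to $(K^*,L^\perp,c,b)$.

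Since $n\ge3$, part 1 applies to at least one of (P) and (D) for every $m$. The quantity $\langle x_k,s_k\rangle$ is the sum of the primal and dual gaps, so (1) gives part 2. □

**Remark 4.1** By [20, 8], almost every instance in Theorem 4.5 is strictly complementary and primal and dual nondegenerate. For general cones these properties therefore do not imply superlinear convergence of any path-following method.

**Remark 4.2** As in [1, 3], our lower bounds require each whole step to stay in the neighborhood. They do not cover potential-reduction methods, or methods that test only the endpoint of a step. The curves in Theorems 4.1 and 4.3(1) are constructed from $x^*$. They show that the lower bounds are sharp, and we do not claim that an algorithm can find them.
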